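# One first-order reset element with linear filters approximates every homogeneous fading-memory filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaping filters make a reset element nonlinear where this is useful and nearly linear elsewhere. This paper determines which fading-memory behaviors can be obtained from a single generalized first-order reset element (GFORE) when the surrounding linear filters may also read its output. A single-input single-output fading-memory filter can be approximated by such a network if and only if it is homogeneous, meaning that it commutes with real gains. The approximation holds in the induced peak-to-peak gain, on the infinite horizon, for all bounded piecewise analytic inputs. It assumes a start from rest and exact detection of zero crossings, and it uses no timer or external dither. As a consequence, in a known linear loop with one actuator and one sensor, one GFORE comes arbitrarily close to the steady-state peak performance of any causal, finite-gain, noise-tolerant controller with a uniform settling time. One GFORE can also approximate any continuous gain and phase profile on a frequency band while passing all lower-frequency signals almost linearly, whatever else is present in the input. The results are existence results, and the filters have very high order.

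## 1. Introduction

Reset control was introduced to relax the trade-offs of linear time-invariant (LTI) feedback. The Clegg integrator (Clegg, 1958) led to the first-order reset element (Horowitz and Rosenbaum, 1975) and then to the GFORE (Guo et al., 2009). These elements have less first-harmonic phase lag than their linear counterparts. Their side effects are measured by higher-order sinusoidal-input describing functions (HOSIDFs); see Saikumar et al. (2021).

A shaping filter changes the signal that triggers the resets. Karbasizadeh et al. (2020) used one to confine the harmonics to a band, and Dastjerdi et al. (2020) gave stability tests that include it. Hosseini et al. (2026) showed that a filter of order $p$ can give the HOSIDFs a low-frequency slope of $40(p+1)$ dB/dec. They also tested numerically how well the shaped element obeys the superposition law. Their analytical guarantee concerns one sinusoid at a time, whereas the test points to a wider question: which responses to general inputs can linear filters give to one GFORE?

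For filters with unrestricted static nonlinearities, the corresponding answer is the approximation theorem of Boyd and Chua (1985). The use of a single nonlinear node by time multiplexing appears in Appeltant et al. (2011) and Stelzer et al. (2021), where an external periodic modulation is supplied. A GFORE network has no such modulation, no threshold other than zero, and no preferred signal amplitude. It must generate its own clock and scale. The construction below does so. It also borrows pulse-width modulation and the adjustable quantizer range of Brockett and Liberzon (2000).

The paper makes three contributions. First, homogeneity is shown to be the only restriction on the fading-memory filters that one GFORE can approximate from rest. Second, this result is used to confine the nonlinearity in frequency for general inputs. A theorem of Kalton and Roberts (1983) then shows that the full superposition law cannot be kept together with a phase advantage. Third, one GFORE is shown to achieve the optimal nominal steady-state peak performance within a class that includes time-varying and adaptive controllers.

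Section 2 gives the definitions, and Section 3 the approximation theorem. Section 4 treats superposition and Section 5 the closed loop. Section 6 concludes. Appendix A contains the main construction.

## 2. Preliminaries

We write $\|u\|$ for the supremum norm and $\|u\|_{[0,t]}$ for its restriction to $[0,t]$.

### 2.1. Reset element

The GFORE is

$$
\dot x_r=-\omega_rx_r+u_1,\qquad u_r=\omega_rx_r,\qquad
x_r^+=A_\rho x_r\ \text{ if } e_r=0 \text{ and } x_r\ne0, \tag{1}
$$

with $\omega_r>0$ and $A_\rho\in[-1,1)$.

**Definition 1.** A *GFORE network* is the interconnection of one element (1) with a finite-dimensional LTI system that has inputs $(u,u_r)$ and outputs $(u_1,e_r,y)$. All these signals are scalar. The total state is denoted by $X$.

This is more general than the feedforward arrangement $e_r=C_su_1$, $u_1=u$, because the filters may read $u_r$. Solutions have finitely many resets on each compact subinterval of their domain. The *base linear system* is the network with resets disabled.

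An input on $[0,\infty)$ is *admissible* if it is bounded and measurable, vanishes before some $t_0\ge0$, and is analytic and not identically zero on some $[t_0,t_0+\delta]$. The zero input is also admissible. This condition only excludes infinitely many oscillations at the onset. Every bounded piecewise analytic input satisfies it.

### 2.2. Homogeneous fading-memory filters

Extend inputs by zero to negative times, and let $u_t(s)=u(t+s)$ for $s\le0$.

**Definition 2.** A *fading-memory filter* is a map $(Fu)(t)=\mathfrak f(u_t)$, where $\mathfrak f$ is weak-* continuous on bounded subsets of $L^\infty(-\infty,0]$. A map is *homogeneous* if $F(\lambda u)=\lambda Fu$ for all $\lambda\in\mathbb R$.

Thus the remote past and very fast oscillations have little effect on the output. An example is a bank of stable strictly proper filters followed by a continuous homogeneous function, such as a median.

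## 3. Shaping filter design for a prescribed nonlinear response

**Theorem 1.** *Fix $\omega_r>0$ and $A_\rho\in[-1,1)$. For every homogeneous fading-memory filter $F$ and every $\varepsilon>0$, there is a GFORE network with the following properties.*

*(a) For every admissible $u$, the solution from rest is unique, exists for all time, and satisfies*

$$
|y(t)-(Fu)(t)|\le\varepsilon\|u\|_{[0,t]},\qquad t\ge0. \tag{2}
$$

*(b) The base linear system is exponentially stable. Every solution, from any initial state, satisfies on its interval of existence*

$$
|X(t)|\le C\Big(e^{-t/2}|X(0)|+\sup_{s\le t}e^{-(t-s)/2}|u(s)|\Big).
$$

*Conversely, a fading-memory filter that can be approximated as in (a) for every $\varepsilon$ is homogeneous.*

The first step is a homogeneous version of the Boyd–Chua argument. Put

$$
v=\frac{1}{(s+1)^N}\,u,\qquad \xi=(v,\dot v,\dots,v^{(N-1)}). \tag{3}
$$

**Lemma 1.** *For $F$ and $\varepsilon$ as in Theorem 1, there are $N\ge2$ and a continuous homogeneous $\Phi:\mathbb R^N\to\mathbb R$ such that $|(Fu)(t)-\Phi(\xi(t))|\le3\varepsilon\|u\|_{[0,t]}$.*

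**Proof.** The unit ball $\mathcal B$ of pasts is weak-* compact. The functionals $\int_0^\infty s^je^{-s}u(-s)\,ds$ separate its points, and the first $N$ of them span the same space as the entries of $\xi$. By the Stone–Weierstrass theorem, $|\mathfrak f-P(\xi)|\le\varepsilon$ on $\mathcal B$ for some $N$ and some polynomial $P$, which may be taken odd.

Let $|\cdot|_*$ be the norm with unit ball $\xi(\mathcal B)$. Set $\Phi(\xi)=|\xi|_*P(\xi/|\xi|_*)$ and $\Phi(0)=0$. Given $u\in\mathcal B$, choose $u'$ with the same $\xi$ and with $\|u'\|=|\xi|_*$. Then $|\mathfrak f(u)-\mathfrak f(u')|\le2\varepsilon$, and homogeneity gives $|\mathfrak f(u')-\Phi(\xi)|\le\varepsilon$. ∎

It remains to evaluate $\Phi$ with one reset state. We use the flow

$$
\begin{aligned}
&e=v-z+f,\qquad f=C_\phi\zeta,\qquad h\dot\zeta=A_\phi\zeta,\\
&\dot z=\beta(z+2e),\qquad \dot\mu=-\tfrac bh\,\mu+\beta(z+2e),\qquad
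\dot y=\omega_f(cz-y),
\end{aligned}\tag{4}
$$

and, when $e=0$, the jump

$$
I=-(1+g)z-\Gamma\mu,\qquad (z,\mu,\zeta)^+=(z,\mu,\zeta)+I\,(1,1,B_\phi). \tag{5}
$$

Write $\phi(s)=C_\phi e^{A_\phi s}B_\phi$. From rest, jumps $I_j$ at times $t_j$ give

$$
f(t)=\sum_{t_j\le t}I_j\,\phi\big((t-t_j)/h\big).
$$

The base linear transfer function from $v$ to $e$ is $(s-\beta)/(s+\beta)$. Its right-half-plane zero forces a reset before $v$ can grow appreciably. The state $z$ then becomes a fast square wave. The kernel $\phi$ makes the length of each half-period encode the samples of $v$ read so far, and the duty cycle delivers $\Phi(\xi)$. If $v$ outgrows the wave, an early reset enlarges the wave through $\mu$.

**Lemma 2.** *Let $N\ge2$, let $\Phi$ be continuous and homogeneous, and let $\varepsilon>0$. The parameters of (4)–(5) can be chosen so that the flow is exponentially stable, $\phi(0)>1$, and the following hold.*

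*(a) If $v$ is admissible, $\xi(0)=0$, and $\|v^{(j)}\|\le1$ for $0\le j\le N$, then the solution from rest is unique, exists for all time, and satisfies $\|y-\Phi(\xi)\|\le\varepsilon$.*

*(b) Every solution satisfies $\sup|X|\le C(|X(0)|+\|v\|+\|\dot v\|)$.*

**Proof.** See Appendix A.

**Proof of Theorem 1.** Take $N$ and $\Phi$ from Lemma 1, and put $\tilde v=e^{t/2}v$. The derivative vector of $\tilde v$ is $e^{t/2}S\xi$ for a constant invertible matrix $S$. Apply Lemma 2 to $\Phi\circ S^{-1}$. Subtract one half of the identity from the resulting flow matrix, and drive that system by $v$ from (3).

Its state multiplied by $e^{t/2}$ solves (4)–(5) with input $\tilde v$. To estimate the solution at time $t$, set $u=0$ after $t$. The derivatives of $\tilde v$ up to order $N$ are then bounded by $C(|X(0)|+\sup_{s\le t}e^{s/2}|u(s)|)$. Lemma 2 and homogeneity give (a) and (b), after the tolerances are reduced.

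To obtain the form (1), write (5) as $X^+=X-q(X)\mathbf b$, where $q=(1+g)z+\Gamma\mu$. The trigger $e$ is a linear functional of $X$ with $e(\mathbf b)=\phi(0)-1\ne0$. Choose $\lambda$ so that $x_r=q+\lambda e$ satisfies $x_r(\mathbf b)=1-A_\rho$. On $e=0$ the jump maps $x_r$ to $A_\rho x_r$. Complete $x_r$ to a coordinate system by functionals that vanish on $\mathbf b$; these do not jump. Setting $u_1=\dot x_r+\omega_rx_r$ along the flow and $e_r=e$ gives a GFORE network.

For the converse, a real multiple of a solution is again a solution. Hence a limit in the sense of (2) is homogeneous on admissible inputs. Their pasts are weak-* dense in every ball, so $\mathfrak f$ is homogeneous. ∎

**Remark 1.** A restriction on the initial state is unavoidable. Suppose that (2) holds from every initial state, with an added term $C|X(0)|$. Suppose also that the base linear system is stable and has a nonzero transfer function from $u$ to $e_r$. Let $p_i(s)=e^{s_is}$ with $s_1,s_2>0$. For generic $s_1,s_2$ and a suitable sign, the forced linear responses to $p_1$, $p_2$ and $p_1\pm p_2$ never reset. Starting these responses in the remote past gives

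$$
\min_\pm|\mathfrak f(p_1\pm p_2)-\mathfrak f(p_1)\mp\mathfrak f(p_2)|\le4\varepsilon,
$$

which fails for general homogeneous filters when $\varepsilon$ is small.

## 4. HOSIDF reduction and the superposition law

The next result confines the nonlinearity in frequency, including when several signals act together.

**Corollary 1.** *Let $0<\omega_0<\omega_1<\omega_2$, let $H:[\omega_1,\omega_2]\to\mathbb C$ be continuous, let $G$ be stable, proper and rational, and let $\varepsilon>0$. There is a GFORE network whose response $\mathcal R$ from rest has the following properties.*

*(a) For $u=\operatorname{Im}e^{j(\omega t+\vartheta)}$ with $\omega\in[\omega_1,\omega_2]$,*

$$
\limsup_{t\to\infty}\big|\mathcal Ru-\operatorname{Im}\big(H(\omega)e^{j(\omega t+\vartheta)}\big)\big|\le\varepsilon.
$$

*(b) For every bounded piecewise analytic $u$, and every bounded $l$ on $\mathbb R$ with spectrum in $[-\omega_0,\omega_0]$,*

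$$
\limsup_{t\to\infty}|\mathcal R(u+l)-\mathcal Ru-Gl|\le\varepsilon(\|u\|+\|l\|).
$$

**Proof.** We may assume that $H$ is Lipschitz. Let

$$
W(s)=\frac{2(s/\omega_1)^m}{(1+s/\Omega)^{m+4}},
$$

with $\Omega$ so large that $|W|\ge1$ on $[\omega_1,\omega_2]$. On this band, $Y=(H-G)/W$ is bounded independently of $m$ and has Lipschitz constant $O(m)$.

For a sinusoid in the band, $w=Wu$ has derivative vector $(w,\dot w,-\omega^2w,-\omega^2\dot w)$. On such vectors define

$$
\Phi=w\operatorname{Re}Y+(\dot w/\omega)\operatorname{Im}Y.
$$

This function is $O(m)$-Lipschitz on the unit vectors of this form. Extend it to the sphere with the same Lipschitz constant, take the odd part, and extend homogeneously.

The filter $Gu+\Phi(w,\dot w,\ddot w,w^{(3)})$ satisfies (a) with zero error. By Bernstein's inequality, its error in (b) is $O(m(\omega_0/\omega_1)^m)\|l\|$. Take $m$ large and apply Theorem 1 to the nonlinear term. ∎

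The restriction on $l$ cannot be dropped. For a filter $F$ acting on bounded piecewise analytic inputs, define the worst-case superposition error

$$
\delta(F)=\sup_{u,u'}\frac{\|F(u+u')-Fu-Fu'\|}{\|u\|+\|u'\|}.
$$

We use the following theorem of Kalton and Roberts (1983). There is an absolute constant $K$ such that every homogeneous $\mathfrak f:\ell_\infty^n\to\mathbb R$ with

$$
|\mathfrak f(x+x')-\mathfrak f(x)-\mathfrak f(x')|\le\delta(\|x\|+\|x'\|)
$$

differs from a linear functional by at most $K\delta\|x\|$.

**Proposition 1.** *Let $F$ be causal, time-invariant and homogeneous, with finite peak-to-peak gain. There is a causal LTI filter $G$, given by a finite measure, such that*

$$
\|Fu-Gu\|\le2K\delta(F)\|u\|
$$

*for every bounded, continuous, piecewise analytic $u$ with $u(0)=0$.*

**Proof.** Let $E$ be the space of continuous, piecewise analytic, compactly supported pasts. The present output of $F$ is a homogeneous functional on $E$ with additivity error at most $\delta(F)$.

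Every finite-dimensional subspace of $E$ lies in a subspace of $E$ that is 2-isomorphic to some $\ell_\infty^n$. Indeed, one can slightly perturb the space of piecewise linear interpolants on a fine grid. Apply the Kalton–Roberts theorem on these subspaces and take a pointwise cluster point. The result is a bounded linear functional on $E$, and the Riesz theorem represents it by a finite measure. ∎

In particular, if the responses to $\sin\omega t$ tend to periodic ones, then the describing function satisfies

$$
|H_1(\omega)-G(j\omega)|\le\frac{8K}{\pi}\,\delta(F).
$$

Any departure from the causal LTI frequency responses therefore costs a proportional superposition error, whatever the order of the shaping filter.

## 5. Closed-loop performance

Consider a known linear plant with one control input and one measurement, in the observer-based Youla form

$$
p=T_1d+T_2q,\qquad r=T_3d+\nu,\qquad q=Qr. \tag{6}
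$$

The disturbance $d$ and the performance output $p$ may be vectors, and $\nu$ is noise. The $T_i$ are stable, proper and rational, and $T_3$ is strictly proper. The free part $Q$ of the controller is switched on at $t=0$ and acts on admissible inputs $r$.

Let $\mathcal D$ be any shift-invariant set of signals on $\mathbb R$ with $\|d\|\le1$. Examples are sinusoids of unknown frequency, multi-sines with a bounded number of tones, shifted motion profiles, and the whole unit ball.

**Definition 3.** A causal map $Q$ *attains the level* $\gamma$ if there are $K_0$ and $T_0$ such that $\|Qr\|\le K_0\|r\|$ and

$$
|p(t)|\le\gamma|\lambda|+K_0\|\nu\|,\qquad t\ge T_0, \tag{7}
$$

whenever the disturbance is $\lambda d$, with $\lambda\in\mathbb R$ and $d\in\mathcal D$.

The map $Q$ may be discontinuous, time-varying, adaptive or infinite-dimensional. It need not be homogeneous.

**Theorem 2.** *If some causal map attains $\gamma$ in (6), then every $\gamma'>\gamma$ is attained by a GFORE network started from rest. The network also satisfies Theorem 1(b).*

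**Proof.** The bound (7) is convex in $q$. We average $Q$ over roundings, starting times and scales. Averaging over time shifts is a known device in peak-to-peak control (Shamma and Dahleh, 1991).

Fix $\eta\in(0,1)$. Let $R=C|\lambda|+\|\nu\|$, where $C\ge1$ bounds the peak gain of $T_3$. Let $r^\circ$ be $r$ passed through a fast first-order low-pass filter with unit DC gain. The signals $T_3d$ are uniformly Lipschitz. Hence, for a small sampling step, every sample-and-hold version of $r^\circ$ differs from $\lambda T_3d$ by at most $\|\nu\|+\eta R$ after time $1$.

*Rounding.* Given a starting time $s$ and a scale $\varrho\ne0$, sample $r^\circ/\varrho$ from time $s$ on. Round each sample independently to an adjacent integer, without bias, and call the resulting step signal $k$. Put

$$
q_{s,\varrho}(t)=\varrho\,\mathbb E[(Qk)(t-s)]\quad(t\ge s),
$$

and $q_{s,\varrho}(t)=0$ for $t<s$. The expectation is a finite sum whose weights depend continuously on the samples. Moreover,

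$$
|q_{s,\varrho}(t)|\le K_0\big(\|r^\circ\|_{[s,t]}+|\varrho|\big). \tag{8}
$$

Apply (7) to the shifted disturbance with factor $\lambda/\varrho$. For $s\ge1$, $|\varrho|\le\eta R$ and $t\ge s+T_0$, the control $q_{s,\varrho}$ gives

$$
|p(t)|\le\gamma|\lambda|+K_0(\|\nu\|+2\eta R). \tag{9}
$$

*Starting times.* Let

$$
F_\varrho(t)=\frac1T\int_{t-T_0-T}^{t-T_0}q_{s,\varrho}(t)\,ds.
$$

Choose $L$ so that the impulse response of $T_2$ has mass at most $\eta$ beyond $L$, and take $T=L/\eta$. For $t'\in[t-L,t]$, replacing the integration range in $F_\varrho(t')$ by the range at $t$ changes it by at most $4K_0\eta R$. Therefore $F_\varrho$ satisfies (9) up to $O(\eta R)$ after a fixed time.

*Scales.* Let $m(t)=\|r^\circ\|_{[t-T_0-T,t]}$. Define $(Fr)(t)$ as the average of $F_\varrho(t)$ over

$$
\varrho=\pm\eta e^{-\theta}m(t),\qquad 0\le\theta\le\Theta,
$$

and as zero if $m(t)=0$. This is a homogeneous fading-memory filter. Indeed, the low-pass filter turns bounded weak-* convergence into locally uniform convergence, and (8) gives continuity at $m=0$.

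Let $\bar F$ be the same average with $R$ in place of $m(t)$. By convexity, $\bar F$ satisfies (9) up to $O(\eta R)$. If $m(t)\le\eta R$, both averages are $O(\eta R)$ by (8). Otherwise, the two distributions of $\varrho$ differ in total variation by at most $2\log(1/\eta)/\Theta$. For large $\Theta$ it follows that $\|Fr-\bar F\|=O(\eta R)$.

Finally, approximate $F$ within $\eta$ by Theorem 1. The constants in $O(\eta R)$ do not depend on $\eta$, so a small $\eta$ gives the level $\gamma'$. ∎

## 6. Conclusion

With local linear feedback, a start from rest and exact triggering, one GFORE approximates every homogeneous fading-memory filter in peak-to-peak gain. Consequently, further reset states or adaptation cannot lower the optimal nominal performance level of Definition 3. The nonlinearity can be separated from a low-frequency band, although superposition for all pairs of inputs forces nearly linear behavior.

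The networks reset rapidly, so formulas that assume two resets per period do not describe them. No robustness to errors in the trigger is claimed. Useful bounds on the filter order and the reset rate remain open.

## Appendix A. Proof of Lemma 2

### A.1. Parameters and shaping kernel

Fix $b=30$, $\Gamma=e^{8b}$ and $\Lambda=10^5$. We choose $\omega_f$ large, then $\Delta$ small, and then $n$ large, with

$$
\beta=n^4,\qquad c=n^7,\qquad h=n^{-13}.
$$

Constants $C$ are independent of $\Delta$ and $n$. The symbols $O(\cdot)$ and $o(1)$ refer to $n\to\infty$. They may depend on $\Delta$, but are uniform in the input and in time. Lengths of inter-reset intervals are measured in units of $h$.

Define

$$
M(\tau)=\begin{pmatrix}g&\Gamma e^{-b\tau}\\1+g&(\Gamma-1)e^{-b\tau}\end{pmatrix}.
$$

There is a $g_*\in(0.999,1)$ for which $M(10)$ has Perron eigenvalue $1$, with eigenvector $(1,x_*)$. We fix $g=g_*+O(n^{-9})$ in Section A.5.

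Consider $(A_{k+1},B_{k+1})^\top=M(10+\omega_k)(A_k,B_k)^\top$ with $g=g_*$. Since $\Gamma e^{-10b}=e^{-60}$, the induced map on $B/A\in[0.9,2.1]$ has Lipschitz constant below $1/2$ for small $\omega_k$. If $\omega_{k+1}=-\omega_k$, its linearization at $x_*$ has a unique two-periodic solution. To first order, this solution gives

$$
A_{k+1}/A_k=1+\lambda_0\omega_k,\qquad |\lambda_0|<0.01. \tag{10}
$$

Put $\kappa=2-10\lambda_0$.

Let $D$ map $N$ samples with spacing $\Delta$ to the derivative vector of their interpolating polynomial at the first sample. Taylor's formula gives

$$
\|D\|\le C\Delta^{1-N},\qquad
\big|D\big(v(t+i\Delta)\big)_{i=0}^{N-1}-\xi(t)\big|\le C\Delta. \tag{11}
$$

*The tree.* Construct a finite tree whose root $o$ has one child. Each path from this child to a leaf consists of $N+1$ *slots* of $2\lfloor\Delta/(20h)\rfloor$ vertices. Branching occurs only at the next-to-last vertex of each of the first $N$ slots. Such a vertex has one child for each point of a grid on $[-3,3]$, with spacing at most $\Delta^N$ and both endpoints included. A path thus determines a vector $\eta$ of $N$ grid points.

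Give the vertices of the first $N$ slots length $10$. In the last slot, alternate the lengths $10+\omega$ and $10-\omega$, where

$$
\omega=-\frac{40(N+1)}{\kappa c}\,\Phi(D\eta). \tag{12}
$$

Let $\bar\omega=n^{-7}+\max|\omega|=O(n^{-7})$, and give the root length $10+3\bar\omega$.

Perturb each length by less than $\bar\omega$ divided by the number of vertices. We require two properties of the resulting lengths $\ell_j$. The lengths of siblings increase with their grid points. Also, distinct multisets of the same size, at most three, have distinct sums. Choose $\epsilon<\bar\omega$ so that these sums differ by more than $10\epsilon$.

*The kernel.* Let $\psi_0$ be piecewise linear through $(0,2\Lambda)$, $(1,2\Lambda)$, $(6,3)$ and $(7,\Lambda)$, and equal to $\Lambda$ thereafter. Obtain $\psi_1$ from $\psi_0$ by two changes:

- For each $j\ne o$, insert a V-shaped notch on $[\ell_j-\epsilon,\ell_j+\epsilon]$ with bottom value $5$.
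- Let the function fall from $\Lambda$ at $\ell_o-\epsilon$ to $-2\Lambda$ at $\ell_o$, return to zero at $\ell_o+\epsilon$, and vanish thereafter.

Let $\psi_2$ be a sum of trapezoids. Each is constant within $3\epsilon$ of its center and vanishes beyond $4\epsilon$. For each edge from a parent $i$ to a child $j$, include:

- one at $\ell_i+\ell_j$, of height $4.5+\eta_j$ if $j$ carries a grid point $\eta_j<3$, and of height $20$ otherwise;
- one at $2\ell_i+\ell_j$, of height $30$, provided that $i\ne o$.

Put $\psi=\psi_1+\psi_2$. By the Weierstrass theorem, there is a polynomial $P$ such that $\phi(s)=e^{-s/7}P(e^{-s})$ satisfies

$$
|\phi(s)-\psi(s)|\le n^{-7}e^{-s/7}.
$$

This $\phi$ has a stable realization and $\phi(0)>1$. Since $\dot z=\beta(2v+2f-z)$, the flow (4) is stable. We also have

$$
|\phi(s)|\le10\Lambda e^{-s/7},\qquad |\phi(s)-\psi_1(s)|\le3000\,e^{-s/7}. \tag{13}
$$

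### A.2. Polarity and size of the jumps

On an inter-reset interval, put $\sigma=\operatorname{sign}e$, $A=\sigma z$ and $B=\sigma\mu$. Then

$$
\dot A=\beta(A+2|e|),\qquad \dot B=-\tfrac bhB+\dot A. \tag{14}
$$

For admissible $v\ne0$, the trigger has a definite sign just after the onset. Hence $A,B>0$ on the first interval. At a reset with $A^-,B^-\ge0$, the jump has size

$$
J=|I|=(1+g)A^-+\Gamma B^-.
$$

The polarity reverses, because $e^+=(\phi(0)-1)I$. In the new polarity, $A^+=J-A^-$ and $B^+=J-B^-$. Thus $A,B>0$ persist, and each next reset is uniquely determined.

Let interval $k$ start at $t_k$, with jump size $J_k$ and post-jump values $A_k,B_k$. Let $\tau_k$ be its length. Then

$$
0.49J_k\le A_k\le J_k,\qquad (1-\Gamma^{-1})J_k\le B_k\le J_k,
$$

and

$$
J_{k+1}\ge gJ_k,\qquad J_{k+1}\ge\tfrac12e^bJ_k\ \text{ if }\tau_k\le7. \tag{15}
$$

Induction gives $\sum_{j\le k}J_je^{-(t_k-t_j)/(7h)}\le2J_k$. Write $s=(t-t_k)/h$. By (13),

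$$
|f|\le20\Lambda J_k,\qquad
|\sigma_kf/J_k-\psi_1(s)|\le\Lambda/10\quad\text{for }s\ge4. \tag{16}
$$

For the second bound, the older $\psi_1$ terms vanish if $\tau_{k-1}>7$. If $\tau_{k-1}\le7$, all older terms together are at most $0.001J_k$ by (15).

The equation $e(t_k^-)=0$ reads $\sigma_kv=-A^-+\sigma_{k-1}f^-$. Hence

$$
|v(t_k)|\le CJ_k,\qquad \sigma_kv(t_k)\le1.2\Lambda J_k. \tag{17}
$$

### A.3. Three kinds of intervals

Call an interval *low* if it starts with $A<n^{-8}$. This includes the first interval. On a low interval, $f=O(n^{-8})$, and initially $v=O(n^{-8})$. Also,

$$
0\le A\le\sigma(v+f),\qquad \dot A\ge\beta\sigma(v+f).
$$

If at least $2/\beta$ has elapsed, integrate over the last $2/\beta$ and use $|\dot v|\le1$. This gives $\sigma v(t)\ge2\sigma v(t)-O(1/\beta)$. At earlier times, use $|\dot v|\le1$ directly. Together with (14), we obtain

$$
|v|,\ A,\ B=O(1/\beta),\qquad \int A\,dt=O(1/\beta^2) \tag{18}
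$$

on every low interval. The integral bound follows from $\dot A\ge\beta A$.

Now consider an interval that is not low. For $s\le11$, the input changes by $O(n^{-5})J_k$, we have $|e|\le CJ_k$, and $A$ changes by $O(n^{-9})J_k$. By (16) and (17), $\sigma_ke$ would be negative at $s=\ell_o$. The interval therefore ends by then. In particular, $|v|\le CA$ on it.

If $\tau_k\le7$, call the interval a *restart*. Otherwise, positivity at $s=6$ gives $\sigma_kv/J_k\ge-3-\Lambda/10$. No later reset can then occur where $\psi_1=\Lambda$. Thus $|\tau_k-\ell_j|\le\epsilon$ for a unique vertex $j$. Call the interval *regular*, with *symbol* $j$.

A *run* is a maximal string of regular intervals. It is *clean* if it follows a restart.

### A.4. The symbols follow the tree

Call a non-low interval *settled* if it follows four regular intervals, or if only regular intervals, possibly none, separate it from a preceding restart. On a settled interval,

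$$
\frac{\sigma_ke}{J_k}=\frac{\sigma_kv-A}{J_k}+\psi(s)
+\sum_{i=1}^3(-1)^ir_i\,\psi(s+\tau_{k-1}+\dots+\tau_{k-i})+\mathrm{err}, \tag{19}
$$

where $r_i=J_{k-i}/J_k$. Terms from before the run are omitted. We have $|\mathrm{err}|\le0.01$, and $\mathrm{err}=O(n^{-7})$ after four regular intervals.

For $1\le s\le9$, the sum in (19) vanishes. For $s\le1$, the term $\psi=2\Lambda$ exceeds its negative part by more than $\Lambda/2$. Consequently,

$$
\text{a settled restart has } J_k\le\|v\|\le1. \tag{20}
$$

A settled regular interval has $\sigma_kv\ge-2.6J_k$, by positivity at $s=6$. Two consecutive such intervals have opposite polarities, so $|v|\le3J_k$ on the second. The same bound holds on the first interval of a clean run, by (15), (16) and $e(t_k^-)=0$.

The jump formulas give $r_1\ge0.48$ after one regular interval. They give $r_1\in[0.9,1.1]$ after two, and $r_2\in[0.9,1.1]$ after three.

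Let $i'$ and $i$ be the last two symbols, in this order. In the notch of $j$, the separation of sums leaves only the trapezoids centered at $\ell_i+\ell_j$ and $\ell_{i'}+\ell_i+\ell_j$. These act at their plateau heights. Equation (19) gives the following rules.

1. If $j$ is not adjacent to $i$, there is no reset in its notch, since $5-3-1-0.02>0$.
2. If $j=i'$ is the parent of $i$, there is no reset in its notch, since $30r_2>20r_1$.
3. If $j$ is a child of $i$, and $i'\ne i$ or $i=o$, no trapezoid of height $30$ acts. A trapezoid of height $20$ then forces a reset if the notch is reached.

Every non-leaf has a child with a trapezoid of height $20$. Hence one step down the tree is followed by further steps down, until a leaf is reached. The next symbol is $o$, and the descent begins again. We call one such passage from the root to a leaf a *frame*.

A clean run starts with $o$, since no trapezoid acts on its first interval. It therefore consists of frames, of which the last may be incomplete. In any other run, after at most ten intervals, the symbols move up the tree for some number of steps, then down, and then in frames.

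Put $\omega_k=\tau_k-10$. The deviations cancel in pairs along each path. Hence, within any run,

$$
\sum_{k\le i<k'}\omega_i=O(n^{-7})(1+t_{k'}-t_k). \tag{21}
$$

### A.5. Amplitude

Write $\mathbf a_k=(A_k,B_k)^\top$, and count $k$ from the start of a run. On every regular interval, (14) gives

$$
\mathbf a_{k+1}=M(\tau_k)\mathbf a_k+O(n^{-9})J_k. \tag{22}
$$

The contraction in Section A.1 yields $B_k/A_k=x_*+O(n^{-7}+2^{-k})$.

After four regular intervals, (19) shows that $\sigma_ke$ differs from $\sigma_kv(t_k)-A_k+J_k\psi_0(s)$ by $O(n^{-5})J_k$ in $L^1(ds)$. Also,

$$
J_k=\frac{(1+g)A_k+\Gamma B_k}{g+\Gamma}.
$$

Integrating (14) therefore sharpens (22) to

$$
\mathbf a_{k+1}=\big(M(\tau_k)+\beta hE\big)\mathbf a_k
+\beta h\,\sigma_kv(t_k)\,\mathbf d+O(n^{-14})J_k.
$$

The matrix $E$ and the vector $\mathbf d$ are determined by $\psi_0$, $b$, $\Gamma$ and $g$, and are smooth in $g$.

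The Perron eigenvalue of $M(10)$ has a positive derivative in $g$. We can thus choose $g=g_*+O(n^{-9})$ so that the leading eigenvalue of $M(10)+\beta hE$ equals $1-h/\sqrt n$. Let $a_k$ be the product of $\mathbf a_k$ with the corresponding left eigenvector, normalized to have first entry $1$. Then $a_k/A_k\in[0.99,1.01]$, and

$$
\log\frac{a_{k+1}}{a_k}
=-\frac h{\sqrt n}+\lambda_1\omega_k
+\lambda_2\beta h\,\sigma_k\frac{v(t_k)}{a_k}
+O\Big(\frac hn+n^{-7}2^{-k}\Big),
$$

where $\lambda_1,\lambda_2$ are bounded and independent of $k$. The last error term also covers the first four intervals.

The ratio $v(t_k)/a_k$ is bounded and changes by $O(n^{-5})$ per step. Its alternating contribution is therefore $O(h/n)$ per pair. With (21), we find for $k<k'$ in one run that

$$
-O(n^{-1/2})(1+t_{k'}-t_k)\le\log\frac{a_{k'}}{a_k}\le O(n^{-7}). \tag{23}
$$

A run that is not clean follows a low interval, so $A=O(1/\beta)$ throughout it. A restart that is not settled also has $A=O(1/\beta)$. The other restarts satisfy (20), and a restart multiplies $J$ by at most $C$. Hence

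$$
A\le C\quad\text{at all times}. \tag{24}
$$

By (15), the resets cannot accumulate. The solution is therefore unique and exists for all time.

Equations (15) and (23) also give the following property. If $A(t)\ge2n^{-8}$, then no low interval starts in $(t,t+1]$. Moreover,

$$
A(t')\ge0.8\cdot2^mA(t),\qquad t\le t'\le t+1, \tag{25}
$$

where $m$ is the number of restarts that end in $(t,t']$.

### A.6. Output

Consider a frame of a clean run. Let $\varsigma$ be the common polarity of the last intervals of its slots, and let $J$ be the jump size at the end of its first slot. At each branching, $r_1=1+o(1)$ and $A/J_k=\frac12+o(1)$. The bottom of the notch for a grid point $\eta_j<3$ thus gives the value

$$
\varsigma v/J_k-\eta_j+o(1)
$$

in (19). These notches are met in increasing order. By (23), the selected grid point is within $\Delta^N+o(1)$ of $\varsigma v/J$.

The branchings are $\Delta+O(h)$ apart. From (11) and (24), the vector $\hat\xi=\varsigma JD\eta$ satisfies

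$$
|\hat\xi-\xi(t)|\le C\Delta\quad\text{throughout the frame}. \tag{26}
$$

Within a slot, the lengths alternate as $10\pm\omega$, with $\omega=0$ in the first $N$ slots. Their perturbations are $O(n^{-9})$. By (10), (22) and the contraction of $B/A$, the integral of $z$ over the $i$th pair of the slot is

$$
-\varsigma hA_k\big(\kappa\omega+O(n^{-9}+2^{-i})\big).
$$

Use (12), (23) and the homogeneity of $\Phi$. Up to an error $O(n^{-1/2})$, the integral of $cz$ over any part of a slot equals its duration times

$$
0\ \text{ in the first } N \text{ slots},\qquad
(N+1)\Phi(\hat\xi)\ \text{ in the last slot}. \tag{27}
$$

Now fix $t<t'\le t+1$. We first bound the contribution to $\int_t^{t'}cz$ from outside the clean runs. Until $A$ first reaches $2n^{-8}$, this contribution is at most $2/n$. By (24) and (25), the remainder contains:

- at most one part of a low interval, contributing $O(c/\beta^2)=O(1/n)$ by (18);
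- $O(\log n)$ restarts, each contributing $O(ch)$;
- at most one run that is not clean, contributing $O(1/\beta)$, because its consecutive intervals cancel up to a relative error $O(n^{-7}+2^{-k})$.

The total is $o(1)$. So is the sum of the errors in (27).

Let $t^*$ be the first time in $[t,t']$ at which $A\ge\Delta^N$, or $t'$ if there is none. Before $t^*$, we have $|v|\le C\Delta^N$ for large $n$. Either $t^*-t\le2N\Delta$, or (11) gives $|\xi|\le C\Delta$ on this segment. The values in (27) are also at most $C\Delta$ there, since $J\le C\Delta^N$. Thus the integrals of $cz$ and $\Phi(\xi)$ over $[t,t^*]$ both have modulus at most $C\Delta+o(1)$.

After $t^*$, (25) shows that there are only clean runs and at most $C\log(1/\Delta)$ restarts. Let $\varpi$ be a modulus of continuity of $\Phi$ on a fixed ball containing all $\xi$ and $\hat\xi$. By (26) and (27), a complete frame has an integrated error of at most its duration times $\varpi(C\Delta)$, plus $o(1)$. An incomplete frame has an error of at most $C\Delta$. Altogether,

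$$
\left|\int_t^{t'}\big(cz-\Phi(\xi)\big)\,ds\right|
\le\varpi(C\Delta)+C\Delta\log(1/\Delta)+o(1)=:\rho.
$$

The functions $\Phi(\xi(t))$ are uniformly equicontinuous and vanish at $t=0$. Choose $\omega_f$ so that the filter $\omega_f/(s+\omega_f)$ changes them by at most $\varepsilon/2$. Integration by parts gives

$$
\|y-\Phi(\xi)\|\le\varepsilon/2+(\omega_f+1)\rho.
$$

A small $\Delta$ and a large $n$ prove part (a).

### A.7. Arbitrary initial states

Normalize $|X(0)|,\|v\|,\|\dot v\|\le1$. In this subsection, $C'$ may depend on all parameters. Call a reset *aligned* if $z^-\mu^-\ge0$.

From an aligned reset onward, the polarity argument of Section A.2 applies. Absorb into $v$ the free response of $f$ generated by the pre-jump state. The resulting input and its derivative are bounded by $C'(1+|X^-|)$. Sections A.2–A.5 use only these two bounds on the input. After rescaling, the initial amplitude is at most $1$, and the proof of (24) applies, with $O(1/\beta)$ replaced by $C$ for an initial run or unsettled restart. The state is therefore bounded by $C'(1+|X^-|)$ thereafter.

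It remains to bound an initial string of non-aligned resets $t_1<\dots<t_K$. Stability of the flow gives $|X(t_1^\pm)|\le C'$. The variable $\bar z=z-\mu$ is continuous and satisfies $\dot{\bar z}=(b/h)\mu$. At these resets, $|\bar z|=|z^-|+|\mu^-|$, and $\mu^-$ has the sign opposite to $\bar z$.

If $\Gamma|\mu^-|\le g|z^-|$, then $z^+$, $\mu^+$ and $e^+$ have a common weak sign. The next reset is then aligned. Hence

$$
|\mu(t_k^-)|\ge|\bar z(t_k)|/(2\Gamma),\qquad k<K. \tag{28}
$$

Let $Z$ be the supremum of $|z|+|\mu|$ up to $t_K$. Let $\mathcal I$ be the impulse train of the jumps, and let $\hat\phi_h$ be the transfer function of $\phi(\cdot/h)$. Up to initial-condition terms,

$$
(s+\beta)z=(1+2\beta\hat\phi_h)\,\mathcal I+2\beta v. \tag{29}
$$

The kernel of $\hat\phi_h$ has $L^1$ norm $O(h)$, so $1+2\beta\hat\phi_h$ has a stable inverse of peak gain at most $2$. Therefore $f=\dot w+\beta w+f_0$, where $|w|\le O(h)Z$ and $|f_0|\le C'$.

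Insert this into (4) and integrate by parts. For $t'<t$ in one inter-reset interval,

$$
|z(t)-e^{-\beta(t-t')}z(t')|\le\mathcal E,\qquad
|\mu(t)-e^{-b(t-t')/h}\mu(t')|\le\mathcal E,
$$

where $\mathcal E=O(\beta h)Z+C'$.

Suppose that $1<k<K$ and $|\bar z(t_k)|>2\Gamma\mathcal E$. By (28), $|\mu(t_k^-)|>\mathcal E$. Thus $\mu$ has constant sign on the preceding interval, opposite to $\bar z(t_k)$. It follows that $|\bar z(t_k)|\le|\bar z(t_{k-1})|$. Consequently,

$$
|\bar z(t_k)|\le\max\{C',2\Gamma\mathcal E\},\qquad k<K.
$$

The jump formula and the two flow estimates now give $Z\le C'+O(\beta h)Z$. Hence $Z\le C'$ for large $n$, independently of $K$. Equation (29) then bounds $\zeta$, and (4) bounds $y$. Stability of the flow covers the interval after the last non-aligned reset. This proves part (b). ∎
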